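# Learning, Entropy and the Boundary Between Nash and Quantal Response Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when learning removes the uncertainty behind a quantal response equilibrium (QRE). Myopic players repeat a finite game. Their private payoffs follow stationary ergodic processes, independent across players. Beliefs are asymptotically common and calibrated, as they are under Bayesian learning with absolute continuity. Convergence is almost sure and in time average. We obtain three results.

First, with additive payoff processes and full-support i.i.d. noise, beliefs approach a QRE of the realized game if and only if every payoff process has zero entropy.

Second, remove the noise and impose a separation condition, which holds for generic payoffs driven by a finite-dimensional Lipschitz dynamical system. Beliefs then approach Nash equilibrium of the realized game if each player's payoff entropy is below the least entropy of her QRE strategies. They fail to do so if a player who mixes in every QRE has payoff entropy above the greatest.

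Third, when payoffs are finite-valued and known to their owner in advance, the first of these inequalities yields Nash equilibrium in some learning process, without separation.

*JEL Classification Numbers:* C72, C73, D82, D83. *Keywords:* Quantal Response Equilibrium, Bayesian Learning, Entropy, Calibration.

## 1 Introduction

This paper concerns the line between two descriptions of long-run play. If private payoffs are drawn once, Bayesian learning carries beliefs to a Nash equilibrium of the realized game. Results of this kind are due to Jordan (1991), Kalai and Lehrer (1993) and Nyarko (1998). If payoffs are redrawn at every date, the relevant notion is the quantal response equilibrium (QRE) of Fudenberg and Kreps (1993) and McKelvey and Palfrey (1995).

Nyarko (2001) placed both cases in one model by treating a whole sequence of shocks as a type. He proved that play approaches a QRE of the game whose shock distribution is the current posterior. That theorem does not say how much uncertainty the posterior retains. For payoffs which are neither permanent nor independent over time, it leaves open which of the two descriptions applies.

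We show that the answer turns on the Kolmogorov–Sinai entropy $h$ of a player's payoff process. Permanent types have $h=0$, and i.i.d. shocks with a density have $h=\infty$. Finite Markov chains lie in between, as do chaotic preferences like those of Benhabib and Day (1981). Throughout, players are myopic, payoff processes are stationary, ergodic and independent across players, and convergence is in time average.

Our first point concerns additive payoff processes overlaid with full-support i.i.d. noise, such as logit noise. In every finite game, the QRE of the realized game is learned if and only if $h=0$ for all players.

Our second and main point is that Nash equilibrium tolerates positive entropy. Let $C$ and $\bar C$ be the least and greatest entropy of a player's strategy among the QRE's which the range of payoffs allows. Suppose there is no noise and her payoff process is *separated*, a generic property of finite-dimensional Lipschitz dynamics. If $h<C$, her quantal response disappears in every learning process: the others come to keep her exactly indifferent among the actions they expect from her, although her payoffs are private and may be chaotic. If $C>0$ and $h>\bar C$, no learning process achieves this. The two bounds coincide in a matching pennies game with one privately informed player. They also share a limit, as shocks become small, in every game with a unique equilibrium.

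Our third point concerns timing. If a player has finitely many possible payoff functions and sees her whole sequence at date 0, then $h<C$ suffices in some learning process, even for i.i.d. shocks. This can be impossible when she sees her shocks one at a time.

Earlier work on time-varying games obtains Nash tracking in monotone, zero-sum or potential games, with errors controlled by the variation of the games or their equilibria (Zhang et al. (2022), Duvocelle et al. (2023), Anagnostides et al. (2023)). Fiez et al. (2021) study periodic zero-sum games. Crippa et al. (2025) track coarse correlated equilibria of general games under sublinear variation. Here the finite game is arbitrary and the variation may be linear. For a fixed game, Kakade and Foster (2008) and Foster and Hart (2021) obtain Nash equilibrium in most periods from calibrated public forecasts, and we borrow their construction of such forecasts.

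The nearest relatives of our threshold are in information theory. Kawan and Yüksel (2018) relate entropy to the channel capacity needed to estimate a dynamical system. Shayevitz and Feder (2011) attain capacity by coding against the receiver's posterior. Gossner, Hernández and Neyman (2006) derive an entropy constraint for a team member who signals future states through her actions. In those papers the code is designed. In our main theorem nobody designs one, and the capacity is set by the equilibrium conditions of the game.

## 2 The Model with Persistent Shocks

### 2.1 The Static Game

There is a finite set $I$ of players. Player $i$ has a finite action set $A^i$ and a set $\mathcal A^i$ of mixed actions. Put $A=\prod_iA^i$ and $\mathcal A=\prod_i\mathcal A^i$. We write $\|\cdot\|$ for total variation distance, $\mathrm{Ent}$ for the Shannon entropy of a distribution, and $H(\cdot\mid\cdot)$ for conditional entropy. Logarithms are natural.

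We identify player $i$'s *shock* with her payoff function $e^i$. It lies in a nonempty compact set $E^i\subset\mathbb R^A$ and is extended to mixed actions by expectation. Put $E=\prod_iE^i$, and let $\bar u$ bound all differences $e^i(a)-e^i(a')$. We call $E^i$ *additive* if any two distinct members differ by a nonconstant function of $a^i$ alone. We say that $e^i$ is *tied at* $\pi\in\mathcal A$ if it has at least two pure best replies to $\pi^{-i}$.

The player also receives *noise* $s\zeta^i(a^i)$. Here $s\ge0$, and the privately observed vector $\zeta^i\in\mathbb R^{A^i}$ has a fixed, everywhere positive density. For $s>0$, let $\sigma^i_s(e^i,\pi^{-i})$ be the distribution of the maximizer of $e^i(\cdot,\pi^{-i})+s\zeta^i(\cdot)$. This function is continuous and strictly positive.

### 2.2 Equilibrium Definitions

**Definition 2.1.** Player $i$'s *Nash gap* and, for $s>0$, her *QRE gap* are
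$$\rho^i(e^i,\pi)=\max_{a^i}e^i(a^i,\pi^{-i})-e^i(\pi),\qquad d^i(e^i,\pi)=\|\pi^i-\sigma^i_s(e^i,\pi^{-i})\|.$$

All Nash gaps vanish exactly when $\pi$ is a Nash equilibrium of the realized game $e$. All QRE gaps vanish exactly when $\pi$ is a QRE of the game in which $e$ is known and only the noise is private.

**Definition 2.2.** Let $Q$ be the set of $\pi\in\mathcal A$ such that, for every $j$, each action in the support of $\pi^j$ is a best reply to $\pi^{-j}$ for some $e^j\in E^j$. Player $i$'s *lower and upper capacities* are
$$C^i=\min_{\pi\in Q}\mathrm{Ent}(\pi^i),\qquad \bar C^i=\max_{\pi\in Q}\mathrm{Ent}(\pi^i).$$

The set $Q$ is nonempty and compact. Its members are the profiles which, with $s=0$, are QRE's for some independent distributions of private shocks on the sets $E^j$. Capacities depend on the range of payoffs and not on their law of motion.

## 3 The Repeated Game

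### 3.1 Types and Their Entropy

The game is played at dates $n=1,2,\dots$. Player $i$'s shock sequence $\tau^i=(e^i_n)$ has a stationary ergodic law $\lambda^i$, which we extend to two-sided sequences. Noise is i.i.d. over time. All shock sequences and noise sequences are mutually independent. Following Nyarko (2001), a player's type consists of her own two sequences.

For a finite Borel partition $\xi$ of $E^i$, let $\xi_n$ be the cell containing $e^i_n$. Define
$$h(\xi)=\lim_N\tfrac1NH(\xi_1,\dots,\xi_N),\qquad h^i=\sup_\xi h(\xi)\in[0,\infty].$$
Constant, periodic and quasi-periodic processes have $h^i=0$.

**Definition 3.1.** The law $\lambda^i$ is *separated* if some Borel set $\Omega$ with $\lambda^i(\Omega)=1$ has the following property. For every sequence $(\pi_n)_{n<0}$ in $\mathcal A$, at most countably many members of $\Omega$ have $e^i_n$ tied at $\pi_n$ on a set of negative dates of positive lower density.

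In words, one sequence of beliefs can keep only countably many payoff paths indifferent for a positive fraction of the time.

**Proposition 3.1.** *(Separation)*

*(a) Suppose player $i$ has two actions, $E^i$ is additive, and $e^i_{n+1}=T(e^i_n)$ for a Borel map $T$. Then $\lambda^i$ is separated.*

*(b) Let $X\subset\mathbb R^d$ be compact, and let $T:X\to X$ and $u:X\to\mathbb R^A$ be Lipschitz. There is an integer $k$ such that Lebesgue-almost every polynomial map $\varphi:\mathbb R^d\to\mathbb R^{A^i}$ of degree at most $k$ has the following property. Under every ergodic $T$-invariant measure, the process*
$$e^i_n(a)=u(x_n)(a)+\varphi(x_n)(a^i),\qquad x_{n+1}=T(x_n),$$
*is separated.*

### 3.2 Learning Processes

The history of actions $a_{<n}$ is public. A *belief rule* gives player $i$ a belief $b^i_n\in\prod_{j\ne i}\mathcal A^j$ as a function of $a_{<n}$. A *behavior rule* gives her mixed action as a measurable function of $a_{<n}$ and her type. A *forecast rule* gives a profile $\pi_n\in\mathcal A$ as a function of $a_{<n}$.

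A *learning process* consists of belief and behavior rules for all players, together with one forecast rule, such that the following hold almost surely.

**(BR)** *(Best Responding)* Each $a^i_n$ maximizes $e^i_n(\cdot,b^i_n)+s\zeta^i_n(\cdot)$.

**(CAL)** *(Calibration)* For each $i$, $\|b^i_n-\pi_n^{-i}\|\to0$. Moreover, for every $L$ and every continuous real function $g$,
$$\frac1N\sum_{n=L+1}^Ng(\pi_{n-L},a_{n-L},\dots,\pi_{n-1},a_{n-1},\pi_n)\,(\delta_{a^i_n}-\pi^i_n)\to0,\tag{1}$$
where $\delta_a$ is the point mass at $a$.

Nyarko (2001) assumes instead **(AC)**: the true law of play is absolutely continuous with respect to the law each player expects ex ante. The *true ex ante play* is the conditional law of $a_n$ given $a_{<n}$. Beliefs are *correct* if $\pi_n$ is this law and $b^i_n=\pi_n^{-i}$.

**Proposition 3.2.** *(a) (AC) implies (CAL), with $\pi_n$ the true ex ante play.*

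*(b) Some forecast rule, depending only on the action sets, satisfies (1) along every sequence of actions.*

Our results therefore cover Bayesian learning under (AC). By (b), they also cover one fixed profile of belief rules, $b^i_n=\pi_n^{-i}$, which uses no information about payoffs or their law of motion.

For stationary priors that are not ergodic, condition on the ergodic components. Independence, (BR) and (CAL) survive this conditioning, so the results on all learning processes apply to the realized components. Permanent types are a special case.

## 4 Entropy and Convergence: The Main Results

Write $\rho^i_n=\rho^i(e^i_n,\pi_n)$ and $d^i_n=d^i(e^i_n,\pi_n)$. The constants below may depend on $E$, the shock laws and the noise densities, but not on the learning process.

**Theorem 4.1A.** *(Learning the QRE of the realized game) Fix $s>0$ and a player $i$.*

*(i) In every learning process, almost surely, $\limsup_N\frac1N\sum_{n\le N}d^i_n\le\sqrt{h^i/2}$.*

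*(ii) If $E^i$ is additive and $h^i>0$, there is $c>0$ such that in every learning process, almost surely, $\liminf_N\frac1N\sum_{n\le N}d^i_n\ge c$.*

**Theorem 4.1B.** *(Learning the Nash equilibrium of the realized game) Fix a player $i$.*

*(i) Suppose that $h^i=0$, or that $\lambda^i$ is separated and $h^i<C^i$. If $s=0$, then in every learning process, almost surely,*
$$\frac1N\sum_{n\le N}\rho^i_n\to0.\tag{2}$$
*Moreover, for each $\varepsilon>0$ there is $\bar s>0$ such that, for all $s\le\bar s$ and every learning process, the limit superior of these averages is almost surely at most $\varepsilon$.*

*(ii) Suppose that $\lambda^i$ is separated, $C^i>0$ and $h^i>\bar C^i$. There are $c>0$ and $\bar s>0$ such that, for all $s\in[0,\bar s]$ and every learning process, almost surely,*
$$\liminf_N\frac1N\sum_{n\le N}\rho^i_n\ge c.\tag{3}$$

If (2) holds for all players, then for every $\varepsilon>0$ the forecast $\pi_n$ is an $\varepsilon$-Nash equilibrium of $e_n$ on a set of dates of density one. As in Nyarko (2001), this is an equilibrium in beliefs.

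**Theorem 4.1C.** *(Shocks known in advance) Let $s=0$. Separation is not assumed.*

*(i) There is a learning process with correct beliefs in which (2) holds almost surely for every player $i$ with $E^i$ finite and $h^i<C^i$.*

*(ii) Suppose that no $\pi\in Q$ has $\rho^i(e^i,\pi)=0$ at two different points of $E^i$, and that $h^i>\bar C^i$. Then, for some $c>0$, (3) holds almost surely in every learning process.*

**Corollary 4.2.** *(The threshold is the entropy of the equilibrium) Let the game $w$ have a unique Nash equilibrium $\pi_*$, with $\pi^i_*$ not pure, and fix $\varepsilon>0$. If every $E^j$ lies close enough to $w^j$, the following holds for $s=0$, every separated $\lambda^i$ and every learning process. Almost surely, (2) holds if $h^i\le\mathrm{Ent}(\pi^i_*)-\varepsilon$, and (3) holds for some $c>0$ if $h^i\ge\mathrm{Ent}(\pi^i_*)+\varepsilon$.*

## 5 The Details

This section states the lemmas behind the theorems, explains how they fit together, and gives examples. Proofs are in the appendix.

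### 5.1 Preliminaries

Consider the compact space $(E\times\mathcal A\times A)^{\mathbb Z}$, with coordinates $(e_n,\pi_n,a_n)$. Let $\mathcal G_n$ be generated by $(\pi_t)_{t\le n}$ and $(a_t)_{t<n}$, and let $\mathcal G_\infty$ be generated by all the $\mathcal G_n$. On this space $\tau^j$ denotes the two-sided sequence $(e^j_n)$.

**Definition 5.1.** An *$s$-regime* is a shift-invariant probability $P$ under which, for every $j$, $\tau^j$ has law $\lambda^j$ and:

(R1) $P(a^j_0=\cdot\mid\mathcal G_0)=\pi^j_0$.

(R2) The distribution $p^j=P(a_0^j=\cdot\mid\mathcal G_0,\tau^j)$ equals $\sigma^j_s(e^j_0,\pi_0^{-j})$ if $s>0$. It is carried by the best replies of $e^j_0$ to $\pi_0^{-j}$ if $s=0$.

Extend a sample path arbitrarily to dates $n\le0$. Its *limit points* are the weak limit points of the empirical distributions of its first $N$ shifts. They are shift-invariant. Each subsequential limit of the time average of a continuous function is its expectation under some limit point.

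**Lemma 5.1.** *(a) In every learning process, almost surely, all limit points are $s$-regimes.*

*(b) The set of $s$-regimes is compact. A limit of $s_k$-regimes with $s_k\to0$ is a $0$-regime.*

*(c) In a $0$-regime, $\pi_0\in Q$ almost surely, and almost every ergodic component is a $0$-regime.*

### 5.2 What Play Reveals

Fix a player $i$. Fix also a refining sequence $\Xi$ of finite partitions of $E^i$, with mesh tending to zero and with cell boundaries that are null under the law of $e^i_0$. Then $h^i=\sup_{\xi\in\Xi}h(\xi)$. For a regime $P$ define
$$M(P)=\mathbb E\,\mathrm{Ent}(\pi^i_0),\qquad J(P)=M(P)-\mathbb E\,\mathrm{Ent}(p^i),\qquad U_\xi(P)=\inf_L\tfrac1LH(\xi_1,\dots,\xi_L\mid\mathcal G_\infty).$$
Thus $M$ measures how much player $i$ appears to mix, $J$ how much an action reveals about her shocks, and $U_\xi$ how much is never revealed.

The quantity $J$ is the conditional mutual information of $a^i_0$ and $\tau^i$ given $\mathcal G_0$. It is also the expected relative entropy of $p^i$ with respect to $\pi^i_0$. The inequalities of Pinsker and Jensen give
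$$\mathbb E\|p^i-\pi_0^i\|\le\sqrt{J(P)/2}.\tag{4}$$

**Lemma 5.2.** *In every regime, $J(P)\le h^i$.*

**Lemma 5.3.** *Suppose that in a regime the conditional law of $\tau^i$ given $\mathcal G_0$ is almost surely purely atomic. Then $J(P)=0$, and $U_\xi(P)=0$ for all $\xi\in\Xi$.*

**Lemma 5.4.** *Each $U_\xi$, $\xi\in\Xi$, is upper semicontinuous on the set of all regimes. In every learning process, almost surely, every limit point $P$ satisfies, for all $\xi\in\Xi$,*
$$h(\xi)\le U_\xi(P)+M(P),\tag{5}$$
*and, if $s>0$,*
$$h(\xi)\le U_\xi(P)+J(P).\tag{6}$$

The idea of Theorem 4.1B is as follows. Equilibrium forces a player's actions to carry entropy at least $C^i$ per period. If she is never indifferent, all of it must come from her shocks, which supply only $h^i$. So she is exactly indifferent a positive fraction of the time. Separation then leaves only countably many candidates for her payoff path, and a stationary posterior over countably many candidates cannot move. Her action therefore reveals nothing, so every action expected from her is optimal at her true payoffs. Conversely, (5) says that play must carry entropy $h^i$ if her payoffs are to become known.

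### 5.3 Examples and Sharpness

**Example 5.1.** *(An exact threshold)* Let $s=0$, fix $p\in(0,1)$, and let player 1 privately observe $x_n\in[1/4,3/4]$.

| | Left | Right |
|---|---|---|
| Top | $x_n,\ 1$ | $x_n,\ p$ |
| Bottom | $1,\ 0$ | $0,\ p$ |

If Top has probability above $p$, player 2 chooses Left, against which Top is never optimal. If it has probability below $p$, she chooses Right, against which Bottom is never optimal. So $\pi^1=(p,1-p)$ throughout $Q$, and $C^1=\bar C^1=\mathrm{Ent}(p,1-p)$. Let $q_n$ be the forecast probability of Left. By Lemma 5.1, (2) for player 1 is equivalent to $|q_n-x_n|\to0$ in time average.

Let $x_n$ follow a tent map with slopes $\pm\beta$, $1<\beta\le2$, under its absolutely continuous ergodic measure, whose entropy is $\log\beta$. By Proposition 3.1(a) and Theorem 4.1B, every learning process reaches Nash equilibrium if
$$\beta<\beta^*=p^{-p}(1-p)^{-(1-p)},$$
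and none does if $\beta>\beta^*$.

With correct beliefs one can see the mechanism directly. Let $\ell_n$ be the length of the smallest interval carrying the posterior of $x_n$. Player 1's action cuts this interval at $q_n$, and the map stretches the surviving piece by at most $\beta$. Hence $\ell_n\beta^{-n}/\prod_{t<n}\pi^1(a^1_t)$ is a nonnegative supermartingale. It follows that, almost surely, $|q_n-x_n|\le\ell_n\le(\beta/\beta^*)^n\exp(o(n))$.

**Example 5.2.** *(Timing matters)* In the same game, let $x_n$ be i.i.d. on two points, with $0<h^1<\mathrm{Ent}(p,1-p)$. If behavior depends only on current and past shocks, then $x_n$ is independent of everything before date $n$. The limit inferior of the averages of $|q_n-x_n|$ is then almost surely at least $\min_q\mathbb E|q-x_1|>0$. So separation cannot simply be dropped from Theorem 4.1B(i).

If instead player 1 sees her shocks at date 0, Theorem 4.1C gives a learning process which reaches Nash equilibrium. Whenever she is indifferent, her choice announces something about her future shocks.

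Finally, $C^i$ cannot in general be replaced by a larger number, even when it differs from $\bar C^i$. Given any game $w$, let $E^j_\eta=\{w^j+v:v\in[0,\eta]^{A^j}\}$, and let $C^i(\eta)$ be the corresponding lower capacity. This function is nonincreasing, so it is continuous at all but countably many $\eta$.

**Proposition 5.5.** *(Sharpness) Let $s=0$, and let $\eta>0$ be a continuity point with $C^i(\eta)>0$. For every $\varepsilon>0$ there are shock processes on the sets $E^j_\eta$, with $\lambda^i$ separated and $h^i<C^i(\eta)+\varepsilon$, and a learning process with correct beliefs in which $\pi_n$ is constant and $\rho^i_n$ is bounded away from zero.*

## 6 Conclusion

Whether learning leads to Nash equilibrium or leaves a quantal response depends on how fast private payoffs generate information. For separated processes, that rate is to be compared with the entropy of equilibrium play. Below the lower capacity, myopic best responses transmit enough to bring beliefs to Nash equilibrium, whichever calibrated learning process is used.

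Our theorems concern time averages and allow exceptional dates of density zero. We have not treated patient players or shocks correlated across players. Nor have we classified the individual processes with $C^i\le h^i\le\bar C^i$.

## 7 Appendix: The Proofs

We use the ergodic theorem, the ergodic decomposition and the strong law for bounded martingale differences. We also use the Shannon–McMillan–Breiman theorem: for a stationary ergodic finite-valued process, $-\frac1N\log\Pr(\xi_1,\dots,\xi_N)\to h(\xi)$ almost surely.

### 7.1 Proof of Proposition 3.1

CLAIM. *Suppose an indexed family of sets of negative dates is such that any $m$ of them have finite intersection. Then only countably many have positive lower density.*

Indeed, in a finite subfamily, all but finitely many dates belong to at most $m-1$ sets. The lower densities in every finite subfamily therefore sum to at most $m-1$, which proves the claim.

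(a) Let $\Omega$ be the set of two-sided orbits of $T$. With two actions and additive $E^i$, at most one shock is tied at a given $\pi$. Two orbits tied at $\pi_n$ at the same date $n$ therefore agree from $n$ on. If this happens at infinitely many negative dates, they coincide. Apply the Claim with $m=2$.

(b) We count dimensions in the manner of Sauer, Yorke and Casdagli (1991). Put $D=\dim\mathcal A$, $m=D+1$ and $K=md+1$, so that $md+KD<mK$. Take $k=mK$. Polynomials of degree at most $k$ can take arbitrary values at any $mK$ distinct points. Let $R$ be the dimension of the space of maps $\varphi$.

Fix dates $0=t_1<\dots<t_K$ and, for each $j\le m$ and $l\le K$, a pair of distinct actions of player $i$. Consider parameters
$$\theta=(x^1,\dots,x^m,\pi_1,\dots,\pi_K)\in X^m\times\mathcal A^K$$
for which the $mK$ points $T^{t_l}x^j$ are distinct. Require, for all $j$ and $l$, that the payoff function at $T^{t_l}x^j$ be indifferent between the chosen pair against $\pi_l^{-i}$. This is a system of $mK$ affine equations in $\varphi$. It has full rank by interpolation, and its coefficients are Lipschitz in $\theta$.

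Fix an integer $r$. Restrict $\theta$ so that a given maximal minor is at least $1/r$ in absolute value, and restrict the other $R-mK$ coordinates of $\varphi$ to $[-r,r]$. By Cramer's rule, the solutions form a Lipschitz image of a subset of a Euclidean space of dimension $md+KD+R-mK<R$. They are therefore a null set. There are countably many choices of dates, pairs, minors and $r$. Take $\varphi$ outside all these null sets.

If the ergodic measure is carried by a periodic orbit, take $\Omega$ finite. Otherwise periodic points are null, so almost every two-sided orbit visits no point twice. Let $\Omega$ be a Borel set of full measure consisting of payoff sequences of such orbits.

Any $m$ distinct members of $\Omega$ come from distinct orbits, and these occupy $m$ distinct points at every sufficiently negative date. Suppose all $m$ were tied at $\pi_n$ for infinitely many negative $n$. Since each orbit visits a given point at most once, we could select $K$ of these dates successively so that all $mK$ points are distinct. This contradicts the choice of $\varphi$. The Claim now applies. ∎

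### 7.2 Proof of Proposition 3.2

(a) The true ex ante play is a product measure, because types are independent. Blackwell and Dubins (1962) show that if $\mu\ll\mu'$ on $A^\infty$, then their conditional laws given $a_{<n}$ merge in total variation, $\mu$-almost surely. Hence $\|b^i_n-\pi_n^{-i}\|\to0$. The terms in (1) are bounded martingale differences. Apply the strong law to a countable dense set of functions $g$.

(b) This is the fixed point argument of Kakade and Foster (2008) and Foster and Hart (2021). Let $g_1,g_2,\dots$ be bounded by 1 and, for each window length $L$, include a dense subset of the unit ball of continuous functions. Give $g_k$ the value zero until its window is filled. Put $\Delta_n=(\delta_{a^i_n}-\pi^i_n)_{i\in I}$, and let $S_{k,n}$ be the sum of $g_k\Delta_t$ over dates $t\le n$.

Given the past, the map
$$F(\pi)=\sum_k2^{-k}g_k(\text{past},\pi)\,S_{k,n-1}$$
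is continuous. By Brouwer's theorem we can choose $\pi_n$ equal to the Euclidean projection of $\pi_n+F(\pi_n)$ on $\mathcal A$. Then $\langle F(\pi_n),\Delta_n\rangle\le0$ whatever $a_n$ is. So $\sum_k2^{-k}|S_{k,n}|^2$ grows by at most $|\Delta_n|^2\le2\#I$ per date. Hence $S_{k,n}=O(\sqrt n)$ for each $k$, which gives (1). ∎

### 7.3 Proof of Lemma 5.1

(a) The marginals are $\lambda^j$ by the ergodic theorem. Condition (R1) is equivalent to
$$\mathbb E\,[\,g\cdot(\delta_{a_0^j}-\pi^j_0)\,]=0\tag{7}$$
for a countable dense family of continuous functions $g$ of finitely many of the coordinates generating $\mathcal G_0$. These identities follow from (1).

For $s=0$, (R2) says that the continuous nonnegative loss
$$\ell^j=\max_{a^j}e^j_0(a^j,\pi_0^{-j})-e^j_0(a^j_0,\pi_0^{-j})$$
has mean zero. Along the path this loss tends to zero, by (BR) and $\|b^j_n-\pi^{-j}_n\|\to0$.

For $s>0$, the maximizer in (BR) is almost surely unique at each of the countably many histories. So $a_{<n}$ is almost surely a function of the shocks and noise before date $n$. Given $\tau^j$ and $a_{<n}$, the action $a^j_n$ thus has law $\sigma^j_s(e^j_n,b^j_n)$. The martingale strong law and the uniform continuity of $\sigma^j_s$ give, at every limit point,
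$$\mathbb E\,[\,g\cdot(\delta_{a_0^j}-\sigma^j_s(e^j_0,\pi_0^{-j}))\,]=0,\tag{8}$$
where $g$ may now also depend on finitely many coordinates of $\tau^j$. These identities are equivalent to (R2).

(b) Shift invariance, the marginal conditions, (7), (8) and $\mathbb E\ell^j=0$ are all closed under weak limits. In an $s$-regime,
$$\mathbb E\ell^j\le\mathbb E\min\{\bar u,\ s(\max\zeta^j-\min\zeta^j)\},$$
and the right side tends to zero with $s$.

(c) On the $\mathcal G_0$-event that an action $a^j$ is a best reply to $\pi_0^{-j}$ for no shock in $E^j$, that action is almost surely not played. By (R1), $\pi^j_0(a^j)=0$ there. Hence $\pi_0\in Q$.

Under $P$, the shifts of the integrand in (7) are bounded martingale differences, so their time averages vanish almost surely. Thus (7) holds in almost every ergodic component. The same is true of $\ell^j=0$. Finally, almost every component has marginals $\lambda^j$, because these laws are ergodic. ∎

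### 7.4 Proof of Lemma 5.2

We use the chain rule for entropy, as do Neyman and Okada (2000) and Gossner (2011) in other repeated games. Fix $\xi\in\Xi$ and $K$, and let $V=(\xi_{-K},\dots,\xi_{N+K})$. For $0\le n<N$, the conditional mutual information satisfies
$$\mathrm I(a^i_n;\xi_{n-K},\dots,\xi_{n+K}\mid\mathcal G_n)\le\mathrm I(a^i_n;V\mid\mathcal G_n)\le H(V\mid\mathcal G_n)-H(V\mid\mathcal G_{n+1}).$$
The left side does not depend on $n$, and the right sides sum to at most $H(V)$. Dividing by $N$ and letting $N\to\infty$ gives
$$\mathrm I(a^i_0;\xi_{-K},\dots,\xi_K\mid\mathcal G_0)\le h(\xi)\le h^i.$$
As $K\to\infty$ and $\xi$ runs through $\Xi$, the left side tends to $J(P)$ by martingale convergence. ∎

### 7.5 Proof of Lemma 5.3

Let $\kappa_n$ be the conditional law of $\tau^i$ given $\mathcal G_n$. Enumerate the atoms of $\kappa_0$ as $y_1,y_2,\dots$ in a $\mathcal G_0$-measurable way. Then $\mathbb E[\kappa_1(y_k)\mid\mathcal G_0]=\kappa_0(y_k)$, so $\kappa_1$ is almost surely carried by these points. Consequently
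$$\mathbb E\sum_k(\kappa_1(y_k)-\kappa_0(y_k))^2=\mathbb E\sum_k\kappa_1(y_k)^2-\mathbb E\sum_k\kappa_0(y_k)^2.$$
The shift is a bijection of two-sided sequences, so it preserves the sum of the squared atoms of a measure. By stationarity the right side is zero, and $\kappa_1=\kappa_0$. Since $a^i_0$ is $\mathcal G_1$-measurable, it is independent of $\tau^i$ given $\mathcal G_0$. Thus $J(P)=0$.

Suppose that $r$ atoms of $\kappa_0$ carry mass at least $1-\varepsilon$. Under $\kappa_0$, the entropy of $(\xi_1,\dots,\xi_L)$ is then at most $\log(r+1)+\varepsilon L\log\#\xi$. This entropy is therefore $o(L)$ almost surely. Bounded convergence gives $H(\xi_1,\dots,\xi_L\mid\mathcal G_0)=o(L)$, so $U_\xi(P)=0$. ∎

### 7.6 Proof of Lemma 5.4

Call a *decoder* any strictly positive probability $k(\xi_1,\dots,\xi_L\mid(\pi_t,a_t)_{|t|\le W})$ on blocks of length $L$ which is continuous in the conditioning variables. For each $L$ and $W$, fix a countable uniformly dense family of decoders. Then
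$$U_\xi(P)=\inf_{L,W,k}\tfrac1L\,\mathbb E_P[-\log k].\tag{9}$$
Indeed, $\mathbb E_P[-\log k]$ is at least the conditional entropy, by Gibbs' inequality. For the reverse direction, reduce to a finite window by martingale convergence, mix the true conditional law with a small uniform part, and approximate it by continuous functions. Cell boundaries are null in every regime, so each expectation in (9) is continuous in $P$. This proves upper semicontinuity.

For (5) and (6) we use a likelihood ratio bound of the kind in Barron (1985). Let $p_n$ be the law of $a^i_n$ given $\tau^i$ and $a_{<n}$ in the learning process. Integrating the product of the behavior rules over the independent types gives
$$\Pr(a_1,\dots,a_N\mid\tau^i)=\prod_{n\le N}p_n(a^i_n)\,q_n(a_n^{-i}),$$
where the probability $q_n$ depends on $a_{<n}$ alone.

For rational $\gamma\in(0,1)$, let $\tilde\pi_n$ mix $\pi^i_n$ with the uniform distribution, with weight $\gamma$ on the latter. Fix a decoder and a residue modulo $L$. Multiply the terms
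$$k_n=k(\xi_{n+1},\dots,\xi_{n+L}\mid(\pi_t,a_t)_{|t-n|\le W})$$
over the dates $W<n\le N-W-L$ with that residue, and use the uniform distribution for the boundedly many remaining symbols. Forecasts are functions of histories, so this defines a probability $K_N(\xi_1,\dots,\xi_N\mid a_1,\dots,a_N)$. Put
$$\Lambda_N=\frac{K_N(\xi_1,\dots,\xi_N\mid a_1,\dots,a_N)}{\lambda^i(\xi_1,\dots,\xi_N)}\prod_{n\le N}\frac{\tilde\pi_n(a^i_n)}{p_n(a^i_n)}.$$
Then
$$\mathbb E\Lambda_N\le\sum_{a_1,\dots,a_N}\Big(\prod_{n\le N}\tilde\pi_n(a^i_n)\,q_n(a^{-i}_n)\Big)\sum_{\xi_1,\dots,\xi_N}K_N=1.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Lambda_N\le N^2$ for all large $N$. This holds simultaneously for the countably many choices of $\xi$, $\gamma$, decoder and residue. Take logarithms and average over the $L$ residues:
$$-\log\lambda^i(\xi_1,\dots,\xi_N)\le\frac1L\sum_n(-\log k_n)+\sum_{n\le N}\log\frac{p_n(a^i_n)}{\tilde\pi_n(a^i_n)}+O(\log N).$$

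Divide by $N$ and pass to a subsequence defining $P$. The left side tends to $h(\xi)$, and the first term on the right tends to $\frac1L\mathbb E_P[-\log k]$. Since $p_n\le1$, the second term is asymptotically at most
$$\mathbb E_P[-\log\tilde\pi_0(a^i_0)]\le M(P)-\log(1-\gamma),$$
by (R1). Letting $\gamma\to0$ and using (9) gives (5).

If $s>0$, then $p_n=\sigma^i_s(e^i_n,b^i_n)$, and $\sigma^i_s$ is continuous and bounded away from zero. By (R2), the average of $\log p_n(a^i_n)$ tends to $-\mathbb E_P\mathrm{Ent}(p^i)$. Keeping this term gives (6). ∎

### 7.7 Proof of Theorem 4.1A

(i) In an $s$-regime, $d^i(e^i_0,\pi_0)=\|p^i-\pi^i_0\|$. Apply Lemma 5.1(a), inequality (4) and Lemma 5.2.

(ii) We first check that $\sigma^i_s(\cdot,\pi^{-i})$ is one-to-one on $E^i$, as in Hotz and Miller (1993). Let $e-e'=v(a^i)$ be nonconstant, and let $B$ be the set of maximizers of $v$. Any noise which leads to a choice in $B$ under $e'$ also does so under $e$. A nonempty open set of noise vectors does so under $e$ only. So $B$ has strictly greater probability under $e$.

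By Lemmas 5.1(a) and 5.4, it suffices to bound $\mathbb E_Pd^i$ away from zero over the $s$-regimes satisfying (6). Suppose instead that such regimes $P_k$ have $\mathbb E_{P_k}d^i\to0$. We may assume that they converge to an $s$-regime $P$.

Let $\gamma>0$ bound all values of $\sigma^i_s$ from below. It also bounds $\pi^i_0=\mathbb E[p^i\mid\mathcal G_0]$ from below. Relative entropy is at most chi-square distance, so $J(P_k)\le(2/\gamma)\,\mathbb E_{P_k}d^i\to0$.

Under $P$ we have $\sigma^i_s(e^i_0,\pi_0^{-i})=\pi^i_0$. By injectivity, $e^i_0$ is a function of $\pi_0$, so $U_\xi(P)=0$. Upper semicontinuity and (6) now give $h(\xi)=0$ for all $\xi\in\Xi$. This contradicts $h^i>0$. ∎

### 7.8 Proofs of Theorem 4.1B and Corollary 4.2

(i) We show that $\mathbb E_P\rho^i=0$ in every $0$-regime. By Lemma 5.1(c) we may take $P$ ergodic. Since $p^i$ is carried by best replies,
$$\rho^i(e^i_0,\pi_0)=e^i_0(p^i,\pi_0^{-i})-e^i_0(\pi_0)\le\bar u\,\|p^i-\pi^i_0\|.\tag{10}$$
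By (4) it is enough to prove $J(P)=0$. If $h^i=0$, this is Lemma 5.2.

Suppose then that $\lambda^i$ is separated and $h^i<C^i$. If $e^i_0$ were almost surely not tied at $\pi_0$, then $p^i$ would be a point mass. As $\pi_0\in Q$, we would have $J(P)=M(P)\ge C^i>h^i$, contrary to Lemma 5.2. So ties have positive probability. By ergodicity they occur, almost surely, on a set of negative dates of positive density.

The sequence $(\pi_n)_{n<0}$ is $\mathcal G_0$-measurable, and $\tau^i\in\Omega$ almost surely. The conditional law of $\tau^i$ given $\mathcal G_0$ is therefore carried by the countable set in Definition 3.1. Lemma 5.3 gives $J(P)=0$.

Statement (2) now follows from Lemma 5.1(a). By Lemma 5.1(b), the supremum of $\mathbb E_P\rho^i$ over $s$-regimes tends to zero with $s$. This proves the statement for small $s$.

(ii) It suffices to bound $\mathbb E_P\rho^i$ away from zero over the $s$-regimes satisfying (5), uniformly for small $s\ge0$. Suppose this fails. Then there are $s_k\to0$ and $s_k$-regimes $P_k$ satisfying (5) which converge to a $0$-regime $P$ with $\mathbb E_P\rho^i=0$.

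Under $P$, $\pi^i_0$ is almost surely not pure, because $C^i>0$. A zero gap then forces a tie, so almost surely every date is tied. Separation and Lemma 5.3 give $U_\xi(P)=0$. Since $M$ is continuous and $U_\xi$ is upper semicontinuous, (5) yields
$$h(\xi)\le M(P)\le\bar C^i\quad\text{for all }\xi\in\Xi.$$
This contradicts $h^i>\bar C^i$.

For the corollary, suppose each $E^j$ is within sup-norm distance $\eta$ of $w^j$. Every member of $Q$ is then a $2\eta$-Nash equilibrium of $w$. By compactness, $Q$ shrinks to $\{\pi_*\}$ as $\eta\to0$, uniformly over such $E$. Both capacities thus tend to $\mathrm{Ent}(\pi^i_*)>0$, and the theorem applies. ∎

### 7.9 Proof of Theorem 4.1C

(i) Call player $i$ *eligible* if $E^i$ is finite and $h^i<C^i$. Label her shocks $0,\dots,\#E^i-1$. Let $y_n\in[0,1]$ be the number whose digits in base $\#E^i+1$ are $e^i_n,e^i_{n+1},\dots$. It is a continuous one-to-one function of her present and future shocks. Label her actions $1,\dots,\#A^i$.

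We define behavior recursively. After a history of positive probability, the posteriors over types are independent. By Kakutani's theorem, the static game with the posterior laws of the $e^j_n$ has a QRE $\pi_n$, supported by best-response rules $\alpha^j:E^j\to\mathcal A^j$. Set $b^j_n=\pi_n^{-j}$. Players who are not eligible use $\alpha^j$.

An eligible player proceeds as follows. For each shock $e$, she cuts the posterior law of $y_n$ given $e^i_n=e$ into consecutive pieces of masses $\alpha^i(e)(1),\alpha^i(e)(2),\dots$, randomizing at atoms where necessary. She plays the action of the piece in which $y_n$ falls. There are thus cutoffs $0=z_n(e,0)\le\dots\le z_n(e,\#A^i)=1$, determined by the history, such that almost surely
$$z_n(e^i_n,a^i_n-1)\le y_n\le z_n(e^i_n,a^i_n).\tag{11}$$
Choices on null events are arbitrary. Given the history and $e^i_n$, her action has law $\alpha^i(e^i_n)$. So (BR) holds and beliefs are correct.

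Fix an eligible $i$. Adjoin $z_n$ to $\pi_n$, both in the empirical distributions and in $\mathcal G_n$. Because $\pi_n$ is the true conditional law of $a_n$, the martingale strong law gives (R1) for the enlarged $\mathcal G_0$. The proofs of Lemmas 5.1(a), 5.1(c), 5.2 and 5.3 then apply unchanged. Condition (11) is closed, so it holds in every limit point and in almost every ergodic component $P$ of one.

If $y_0$ were almost surely not a cutoff under $P$, then (11) would determine $a^i_0$ from $\tau^i$ and $z_0$. This would give $J(P)=M(P)\ge C^i>h^i$, contrary to Lemma 5.2. So, almost surely, $y_n$ is a cutoff on a set of negative dates of positive density.

Distinct two-sided shock sequences have distinct values of $y_n$ at all sufficiently negative dates. There are at most $m=\#E^i(\#A^i+1)$ cutoffs at each date. Hence, for given $(z_n)_{n<0}$, any $m+1$ distinct sequences are simultaneously at cutoffs on only finitely many negative dates. By the Claim in Section 7.1, the conditional law of $\tau^i$ given $\mathcal G_0$ is purely atomic. Lemma 5.3, (4) and (10) give $\mathbb E_P\rho^i=0$, which proves (2).

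(ii) Repeat the proof of Theorem 4.1B(ii) with $s_k=0$. In the limiting regime, $\pi_0\in Q$ and the gap is zero. By hypothesis $\pi_0$ then determines $e^i_0$, so $U_\xi(P)=0$ directly. The same contradiction follows. ∎

### 7.10 Proof of Proposition 5.5

For the sets $E^j_\eta$, the set $Q_\eta$ consists of the profiles in which every action used is within $\eta$ of a best reply in $w$. By continuity, choose $\eta'<\eta$ and $\pi\in Q_{\eta'}$ with $\mathrm{Ent}(\pi^i)<C^i(\eta)+\varepsilon$. Since $C^i(\eta)>0$, $\pi^i$ is not pure.

Give each $j\ne i$ the i.i.d. shocks $w^j+\eta\mathbf 1_a$ with probabilities $\pi^j(a)$, and let her play the favored action $a$. This is a best reply to $\pi^{-j}$.

For player $i$, choose $\gamma>0$ with $\eta-2\gamma>\eta'$, and put $v^a=\gamma+(\eta-2\gamma)\mathbf 1_a$. This vector is interior to the cube. For $a$ in the support of $\pi^i$, it makes $a$ the unique best reply to $\pi^{-i}$.

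Label these actions by distinct even digits in base $2\#A^i$. Let $X\subset[0,1]$ be the set of numbers with only such digits, and let $T$ be the digit shift. Let the digits be i.i.d. with law $\pi^i$. Put $u(x)=w^i+v^{a(x)}$, where $a(x)$ is the first digit of $x$. Both $T$ and $u$ are Lipschitz on $X$.

Add a polynomial $\varphi$ from Proposition 3.1(b), small enough to keep the shocks in $E^i_\eta$ and to keep $a(x)$ the unique best reply. The resulting process is separated. It is a factor of the digit process, so $h^i\le\mathrm{Ent}(\pi^i)$. Against the constant forecast $\pi$, play is i.i.d. with law $\pi$, so beliefs are correct. Player $i$'s best reply is strict, uniformly on $X$, while $\pi^i$ is not pure. Her gap is therefore bounded away from zero. ∎
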